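# The Exact Radius of Analyticity of Sinkhorn Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn distances are known to be infinitely differentiable in the interior of the simplex. The standard proof is local, so it does not show how smooth they are or how their smoothness degrades as the regularization vanishes. We prove that the sharp Sinkhorn distance, the transport plan and the potentials extend holomorphically to an explicit complex neighborhood of the closed simplices. The radius of this neighborhood depends only on Birkhoff's contraction coefficient of the Gibbs kernel, and it is optimal for every cost matrix and every regularization parameter. It follows that Birkhoff's coefficient is exactly the geometric rate at which the sharp Sinkhorn distance can be approximated by polynomials. We also obtain dimension-free bounds on derivatives of all orders, and learning guarantees that allow histograms with empty bins and require a weaker regularity assumption.

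## 1 Introduction

Entropic regularization [6] makes optimal transport cheaper to compute and smooth in the marginals. Luise, Rudi, Pontil and Ciliberto [13] proved that both the sharp and the regularized Sinkhorn distance are $C^\infty$ in the interior of the simplex. They used this to obtain statistical guarantees for predicting histograms whose entries are bounded away from zero.

Their theorem has since been strengthened in several ways. Smooth dependence of the potentials on general marginals is proved in [3], smoothness along displacements in [4], and second order Hadamard differentiability in [10]. The closest result to ours is in [16, Sec. 8.10], where the discrete scaling equations are shown to have a local holomorphic solution. That neighborhood is not quantified, and singularities farther away are not excluded. Explicit estimates are available at first order: for costs in $[0,D]$ and regularization $1/\lambda$, the normalized potentials are $2e^{3\lambda D}$-Lipschitz in total variation [14]. Bounds in Hilbert's projective metric appear in [7]. To our knowledge, the radius of analyticity has not been determined.

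This work makes three contributions. First, we determine that radius. Let $\tau$ be Birkhoff's coefficient of the matrix $e^{-\lambda M}$. We show that the sharp Sinkhorn distance extends holomorphically to all complex vectors $a,b$ of total mass one such that
$$\operatorname{arcosh}\|a\|_1+\operatorname{arcosh}\|b\|_1<\log(1/\tau).$$
For no cost matrix can the right-hand side be increased. The same holds for the regularized distance once the entropies of the two marginals are subtracted.

Second, we identify the exact rate of polynomial approximation and bound derivatives of every order, independently of the number of bins. At first order this replaces $2e^{3\lambda D}$ by $e^{2\lambda D}-1$, which is optimal up to a factor of two.

Third, we extend the learning guarantees of [13] to the closed simplex and weaken the assumption behind their rates.

## 2 Background: Sinkhorn Distances and Potentials

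Let $\Delta_n$ be the closed probability simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. Fix $M\in\mathbb R^{n\times m}$ and $\lambda>0$. For $(a,b)\in\Delta_n\times\Delta_m$, let $\Pi(a,b)$ be the set of nonnegative matrices with row sums $a$ and column sums $b$. In the terminology of [13], the *regularized* and *sharp* Sinkhorn distances are
$$\widetilde S_\lambda(a,b)=\min_{T\in\Pi(a,b)}\ \langle T,M\rangle+\frac1\lambda\sum_{i,j}T_{ij}(\log T_{ij}-1),\qquad S_\lambda(a,b)=\langle T_\lambda,M\rangle,$$
where $T_\lambda$ is the minimizer and $\langle T,M\rangle=\sum_{i,j}T_{ij}M_{ij}$. Exponentials, logarithms and quotients of vectors are taken entrywise, and $\odot$ is the entrywise product. For a real vector $x$ we write $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

**Potentials.** Let $K_{ij}=e^{-\lambda M_{ij}}$. The potentials $\phi\in\mathbb R^n$ and $\psi\in\mathbb R^m$ are the solution, normalized by $\psi_m=0$, of
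$$e^{\phi_i}\sum_jK_{ij}b_je^{\psi_j}=1\quad(1\le i\le n),\qquad e^{\psi_j}\sum_iK_{ij}a_ie^{\phi_i}=1\quad(1\le j\le m).\tag{1}$$
Sinkhorn's theorem [21] gives existence and uniqueness on the supports of $a$ and $b$, up to the shift $(\phi+c,\psi-c)$. The equations then determine the remaining coordinates. By (1), the normalized solution is bounded uniformly in $(a,b)$. Being unique, it is continuous on $\Delta_n\times\Delta_m$.

Write $\operatorname{ent}(a)=\sum_ia_i\log a_i$ and $\mathrm{OT}_\lambda(a,b)=(a^\top\phi+b^\top\psi)/\lambda$. Then
$$(T_\lambda)_{ij}=a_ib_jK_{ij}e^{\phi_i+\psi_j},\qquad \widetilde S_\lambda(a,b)=\mathrm{OT}_\lambda(a,b)+\frac{\operatorname{ent}(a)+\operatorname{ent}(b)-1}{\lambda}.\tag{2}$$

**Birkhoff's coefficient.** Our radius depends on the cost only through
$$\omega=\max_{i,i',j,j'}\big(M_{ij'}+M_{i'j}-M_{ij}-M_{i'j'}\big).$$
If $\omega=0$, then $T_\lambda=ab^\top$ and $S_\lambda$ is affine, so we assume $\omega>0$. Set
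$$\theta=e^{\lambda\omega},\qquad\kappa=\frac{\theta+1}{\theta-1},\qquad\tau=\tanh\frac{\lambda\omega}4,\qquad R=\log\frac1\tau .$$
These satisfy $\cosh R=\kappa$ and $\sinh R=1/\sinh(\lambda\omega/2)$. The number $\tau$ is the contraction coefficient of $K$ in Hilbert's metric [2], familiar from the analysis of Sinkhorn's algorithm [9].

**Complex histograms.** Let $A_n=\{a\in\mathbb C^n:\sum_ia_i=1\}$, and for $a\in A_n$ put
$$V(a)=\operatorname{arcosh}\|a\|_1 .$$
This function vanishes exactly on $\Delta_n$. It is Siciak's extremal function of the simplex [1]. For $r>0$ define
$$U_n(r)=\{a\in A_n:V(a)<r\},\qquad\Omega(r)=\{(a,b)\in A_n\times A_m:V(a)+V(b)<r\}.$$
The set $U_n(r)$ is convex, and $\Omega(r)$ is star-shaped about every point of $\Delta_n\times\Delta_m$. We often use the *identity principle*: a holomorphic function on a connected open neighborhood of $\Delta_n\times\Delta_m$ in $A_n\times A_m$ is determined by its values on $\Delta_n\times\Delta_m$.

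## 3 Motivation: Locating the Singularities

The Wasserstein cost is piecewise linear in the marginals. Its kinks disappear under regularization, but they leave singularities in the complex domain. For two bins these can be found explicitly.

**Example 1 (Two bins).** Relabel rows and columns so that $\omega=M_{12}+M_{21}-M_{11}-M_{22}$. For $X,Y\in[-1,1]$ let
$$a=\tfrac{1-X}2e_1+\tfrac{1+X}2e_2,\qquad b=\tfrac{1-Y}2e_1+\tfrac{1+Y}2e_2.\tag{3}$$
The classical formula for a $2\times2$ table with prescribed odds ratio [18] gives (see Appendix A)
$$S_\lambda(a,b)=L(X,Y)+\frac\omega4\sqrt{Q(X,Y)},\qquad Q=X^2+Y^2-2\kappa XY+\kappa^2-1,\tag{4}$$
where $L$ is affine. As $\lambda\to\infty$, the square root tends to the kink $|X-Y|$. For finite $\lambda$ it branches along $Q=0$. Taking $X=\cosh r$ and $Y=\cosh s$ in (3), with $r,s\ge0$, gives $V(a)=r$, $V(b)=s$ and
$$Q(\cosh r,\cosh s)=\big(\cosh R-\cosh(r+s)\big)\big(\cosh R-\cosh(r-s)\big).\tag{5}$$
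So there are branch points with $V(a)+V(b)=R$.

**Main challenge.** For larger supports there is no comparable closed formula, and interactions among many bins might create singularities closer to the simplex. We show that they never do.

## 4 Analytic Properties of Sinkhorn Distances

Our two main results are an extension theorem and its converse. For a matrix $N$ we write $\|N\|_\infty=\max_{i,j}|N_{ij}|$.

**Theorem 1 (Holomorphic extension).** *The maps $\phi,\psi,T_\lambda,S_\lambda$ and $\mathrm{OT}_\lambda$ extend holomorphically from $\Delta_n\times\Delta_m$ to $\Omega(R)$. At every $(a,b)\in\Omega(R)$:*

*(i) the $n+m$ numbers $-\operatorname{Im}\phi_i$ and $\operatorname{Im}\psi_j$ lie in an interval of length less than $\pi/2$;*

*(ii) every real matrix $N$ satisfies $|\langle T_\lambda,N\rangle|\le\cosh\big(V(a)+V(b)\big)\,\|N\|_\infty$.*

In particular, $S_\lambda$ is real analytic across the boundary of the simplices. By (2), $\widetilde S_\lambda$ is real analytic in the interior, and the marginal entropies account for all of its singular behavior at the boundary. This contains the smoothness theorem of [13, Sec. 4].

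*Sketch of the proof.* First keep $b$ real. We look for a solution of (1) whose scalings $e^{\psi_j}$ lie in a common quarter-plane. This is the complex cone used by Rugh [19] and Dubois [8] in Perron–Frobenius theory, but we do not use a contraction argument.

Suppose a solution touches both edges of the quarter-plane. Then the real and imaginary parts of $a\odot e^\phi$, suitably rotated, are each orthogonal to a column of $K$. Each orthogonality relation gives a real inequality with constant $\kappa$. Cauchy–Schwarz combines the two without loss and yields $\|a\|_1\ge\kappa$.

Hence no solution can enter or leave the cone while $\|a\|_1<\kappa$. Counting zeros with multiplicity shows that there is exactly one and that it is nondegenerate. A separate analyticity argument of Bernstein–Siciak type [20] then lets both marginals be complex. The full proof is in Appendix B. ∎

**Theorem 2 (Optimality).** *For every $M$ with $\omega>0$, every $\lambda>0$ and all $r,s>0$, the function $S_\lambda$ extends holomorphically to $U_n(r)\times U_m(s)$ if and only if $r+s\le R$. The same is true of $\mathrm{OT}_\lambda$.*

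Theorem 2 and the next three corollaries are proved in Appendix C.

**Polynomial approximation.** Let $\operatorname{err}_k(F)$ be the least uniform error on $\Delta_n\times\Delta_m$ when $F$ is approximated by a polynomial of degree at most $k$ in $a$ and at most $k$ in $b$.

**Corollary 3.** *For $F=S_\lambda$ and for $F=\mathrm{OT}_\lambda$,*
$$\limsup_{k\to\infty}\operatorname{err}_k(F)^{1/k}=\tanh(\lambda\omega/4).$$

**Derivatives of all orders.** For $a\in\Delta_n$ and $h\in\mathbb R^n$ with $\sum_ih_i=0$, let $\partial_h$ be the derivative in the first marginal along $h$. Put
$$|h|_a=\min\Big\{\frac{\theta-1}2\|h\|_1,\ \ \sinh\frac{\lambda\omega}2\Big(\sum_i\frac{h_i^2}{a_i}\Big)^{1/2}\Big\},$$
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. The two terms are multiples of the total variation norm and of the Fisher norm.

**Corollary 4.** *At every $(a,b)\in\Delta_n\times\Delta_m$,*
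$$\operatorname{osc}\partial_h^k\phi,\ \operatorname{osc}\partial_h^k\psi\le2\,k!\,|h|_a^k\quad(k\ge1),\qquad|\partial_h^kS_\lambda|\le\frac{\omega\kappa}2\,k!\,|h|_a^k\quad(k\ge2).\tag{6}$$
*The corresponding bounds hold in the second marginal. Conversely, for every $M$ and $\lambda$:*

*(i) there are $a,b$ and $h\ne0$ with $\operatorname{osc}\partial_h^k\psi\ge(k-1)!\,|h|_a^k$ for all $k\ge1$;*

*(ii) there are $a,b$ and $h\neq0$ with $\limsup_k(|\partial_h^kS_\lambda|/k!)^{1/k}=|h|_a$.*

The bound on the potentials is therefore optimal within a factor $2k$ at order $k$. Integrating the case $k=1$ along segments gives
$$\operatorname{osc}\big(\phi(a,b)-\phi(a',b')\big)\le(e^{\lambda\omega}-1)\big(\|a-a'\|_1+\|b-b'\|_1\big),$$
and likewise for $\psi$. If $0\le M_{ij}\le D$, then $\omega\le2D$. This improves the constant $2e^{3\lambda D}$ that [14, Thm. 4] gives in our setting and normalization.

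**General measures.** Since the bounds in Theorem 1 do not involve $n$ or $m$, they survive passage to the limit. For a continuous cost on a compact metric space, define $\omega$ and $R$ by the same formulas, and $V$ using the total variation norm. Let $S_\lambda(\mu,\nu)$ be the transport cost of the coupling $\pi$ that minimizes the cost plus $\lambda^{-1}\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$.

**Corollary 5.** *In this setting, $S_\lambda$ has a bounded holomorphic extension to all pairs of complex Borel measures of mass one with $V(\mu)+V(\nu)<R$.*

## 5 Learning with Sinkhorn Losses on the Closed Simplex

The guarantees in [13, Sec. 5] concern histograms whose entries are all at least some $\epsilon>0$. Theorem 1 removes this restriction. It also allows a weaker assumption on the data distribution.

**Problem setting.** Let $m=n$, let $\mathcal X$ be a Polish space, and let $\mathcal Y$ be any nonempty compact subset of $\Delta_n$, possibly $\Delta_n$ itself. The loss $\mathcal S$ is $S_\lambda$ or $\widetilde S_\lambda$. We observe independent samples $(x_i,y_i)_{i=1}^\ell$ from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. The risk of $f:\mathcal X\to\mathcal Y$ is $\mathcal E(f)=\int\mathcal S(f(x),y)\,d\rho$, and $\mathcal E^*$ is its infimum over measurable $f$.

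**Estimator.** Let $\mathsf k$ be a bounded continuous kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal F$. As in [5, 13], we take a measurable selection
$$\hat f_\ell(x)\in\operatorname*{argmin}_{y\in\mathcal Y}\sum_{i=1}^\ell\alpha_i(x)\mathcal S(y,y_i),\qquad\alpha(x)=(\mathsf K+\gamma\ell I)^{-1}\mathsf K_x,$$
where $\mathsf K_{ij}=\mathsf k(x_i,x_j)$ and $(\mathsf K_x)_i=\mathsf k(x,x_i)$.

**Theorem 6 (Universal consistency).** *If $\mathcal X$ is compact, $\mathsf k$ is universal and $\gamma=\ell^{-1/4}$, then $\mathcal E(\hat f_\ell)\to\mathcal E^*$ almost surely, for every $\rho$.*

**Learning rates.** For rates we need regularity only of the conditional moments of $y$, and their norms may grow exponentially with the degree.

**Theorem 7 (Learning rates).** *Assume there are $B>0$ and $1\le\beta<1/\tau$ with the following property. For every $k\ge0$ and every real polynomial $P$ of degree at most $k$, the function $x\mapsto\mathbb E[P(y)\mid x]$ has a version in $\mathcal F$ with*
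$$\big\|\mathbb E[P(y)\mid\cdot\,]\big\|_{\mathcal F}\le B\beta^k\max_{\Delta_n}|P|.\tag{7}$$
*Let $\gamma=\ell^{-1/2}$. Then for every $t\ge1$, with probability at least $1-4e^{-t}$,*
$$\mathcal E(\hat f_\ell)-\mathcal E^*\le c\,t\,\ell^{-1/4},$$
*where $c$ does not depend on $\ell$ or $t$.*

Both theorems are proved in Appendix D.

**Remark 1.** The same rate is obtained in [13] when the conditional mean embedding of $y$ belongs to $\mathcal H\otimes\mathcal F$, with $\mathcal H=W_2^{(n+1)/2}(\mathcal Y)$. That assumption bounds the left side of (7) by a multiple of $\|P\|_{\mathcal H}$. By inequality (12) below and Cauchy's estimates, it implies (7) for every $\beta>1$.

The converse fails. Take $n=2$, $x$ uniform on $[0,1]$, $y=(\frac14+\frac x2,\frac34-\frac x2)$ and $\mathcal F=W_2^2[0,1]$. The same estimates give (7) for every $\beta>1$. The assumption of [13] would force every $W_2^{3/2}$ function on an interval to belong to $W_2^2$.

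## 6 Discussion

We determined the radius of analyticity of Sinkhorn distances around the closed simplices. It is set by the worst $2\times2$ submatrix of the cost, and it shrinks like $2e^{-\lambda\omega/2}$ as $\lambda\to\infty$.

Optimality here refers to the neighborhoods $U_n(r)\times U_m(s)$, which are the ones that govern polynomial approximation. For a particular cost, continuation may go farther in some directions. We have not optimized the prefactor $\omega\kappa/2$ in (6), and the constant in Theorem 7 depends on $n$. A natural next question is whether an exact radius can be found for three or more marginals.

## References

[1] M. Baran. Siciak's extremal function of convex sets in $\mathbb C^N$. *Ann. Polon. Math.* 48, 1988.

[2] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.

[3] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* 52, 2020.

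[4] G. Carlier, L. Chizat and M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225.

[5] C. Ciliberto, A. Rudi and L. Rosasco. A consistent regularization approach for structured prediction. *NIPS*, 2016.

[6] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NIPS*, 2013.

[7] A. Debouchage, X. Wang, Z. Ren and F. Buet-Golfouse. Generative transfer for entropic optimal transport with unknown costs. arXiv:2605.11944.

[8] L. Dubois. Projective metrics and contraction principles for complex cones. *J. London Math. Soc.* 79, 2009.

[9] J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra Appl.* 114–115, 1989.

[10] Z. Goldfeld, K. Kato, G. Rioux and R. Sadhu. Limit theorems for entropic optimal transport maps and the Sinkhorn divergence. arXiv:2207.08683.

[11] H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.

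[12] N. G. Lloyd. *Degree Theory*. Cambridge University Press, 1978.

[13] G. Luise, A. Rudi, M. Pontil and C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. arXiv:1805.11897.

[14] G. Luise, S. Salzo, M. Pontil and C. Ciliberto. Sinkhorn barycenters with free support via Frank-Wolfe algorithm. arXiv:1905.13194.

[15] J. Mujica. *Complex Analysis in Banach Spaces*. North-Holland, 1986.

[16] G. Peyré. Optimal transport for machine learners. arXiv:2505.06589.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[18] R. L. Plackett. A class of bivariate distributions. *J. Amer. Statist. Assoc.* 60, 1965.

[19] H. H. Rugh. Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory. *Ann. of Math.* 171, 2010.

[20] J. Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Ann. Polon. Math.* 22, 1969.

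[21] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74, 1967.

[22] V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko. *Singularities of Differentiable Maps*, Vol. 1. Birkhäuser, 1985.

[23] C. Ciliberto, L. Rosasco and A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. arXiv:2002.05424.

# Supplementary Material

## A The Case of Two Bins

In the setting of (3), put $p=(1-X)/2$, $q=(1-Y)/2$ and $t=(T_\lambda)_{11}$. The other entries of the upper left block of $T_\lambda$ are $p-t$, $q-t$ and $1-p-q+t$, and all remaining entries vanish. Thus $S_\lambda$ equals $-\omega t$ plus an affine function of $(p,q)$.

By (2), $t(1-p-q+t)=\theta(p-t)(q-t)$, that is,
$$(\theta-1)t^2-\big(1+(\theta-1)(p+q)\big)t+\theta pq=0.$$
The discriminant equals $(\theta-1)^2Q(X,Y)/4$. Since $t\le(p+q)/2$, it is the smaller root:
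$$t=\frac{p+q}2+\frac1{2(\theta-1)}-\frac14\sqrt{Q(X,Y)}.$$
This proves (4). Identity (5) follows from $Q=(\kappa-XY)^2-(X^2-1)(Y^2-1)$.

## B Proof of Theorem 1

We write $\mathrm i$ for the imaginary unit and $K_j$ for the $j$-th column of $K$.

### B.1 An a priori estimate

By the definition of $\omega$, we have $K_{ij}K_{i'j'}\le\theta K_{i'j}K_{ij'}$. If $c=Ky$ with $y\in\mathbb R^m_+$, multiplying by $y_{j'}$ and summing gives
$$K_{ij}\,c_{i'}\le\theta K_{i'j}\,c_i\qquad\text{for all }i,i',j.\tag{8}$$

**Lemma 8.** *Let $c\in K\mathbb R_+^m$, and let $x\in\mathbb R^n$ satisfy $x^\top K_j\ge0$. Then*
$$x^\top c\le\frac1\kappa\sum_i|x_i|c_i+\frac{2c_1}{K_{1j}}\,x^\top K_j.$$

*Proof.* The case $c=0$ is trivial. Otherwise all entries of $c$ are positive. Let $\mu=\min_iK_{ij}/c_i$. By (8), all the ratios $K_{ij}/c_i$ lie in $[\mu,\theta\mu]$. With $\sigma=2/((1+\theta)\mu)$ we get
$$1-\frac1\kappa\le\frac{\sigma K_{ij}}{c_i}\le1+\frac1\kappa\qquad\text{for all }i.$$
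Hence $|c_i-\sigma K_{ij}|\le c_i/\kappa$ and $\sigma\le2c_1/K_{1j}$. Now write $x^\top c=x^\top(c-\sigma K_j)+\sigma x^\top K_j$. ∎

Fix $b\in\Delta_m$, and for now regard $\psi$ as an unknown in the closure of
$$G=\{\psi\in\mathbb C^m:\ \psi_m=0,\ \operatorname{osc}\operatorname{Im}\psi<\pi/2\}.$$
We view $G$ as an open subset of $\mathbb C^{m-1}$. For $\psi\in\overline G$ and $a\in A_n$, define
$$p(\psi)=K(b\odot e^\psi),\qquad w(a,\psi)=K^\top\big(a/p(\psi)\big).$$
The numbers $e^{\psi_j}$ are nonzero and lie in a common closed quarter-plane, so no entry of $p(\psi)$ vanishes. Eliminating $\phi$ from (1) leaves
$$e^{\psi_j}w_j(a,\psi)=1\qquad(1\le j\le m).\tag{9}$$

**Lemma 9.** *Let $a\in A_n$ satisfy $\delta:=1-\|a\|_1/\kappa>0$. Every solution $\psi\in\overline G$ of (9) belongs to $G$ and satisfies*
$$\Big|\operatorname{Re}\psi_j-\log\frac{K_{1m}}{K_{1j}}\Big|\le\log\frac{2\sqrt2\,\theta\kappa}\delta\qquad\text{for all }j.$$

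*Proof.* Let $t_0=\min_j\operatorname{Im}\psi_j$ and $v=e^{-\mathrm it_0}e^{\psi}$. All entries of $v$ lie in the closed first quadrant. Define real vectors $c,c',x,x'$ by
$$K(b\odot v)=c+\mathrm ic',\qquad\frac a{c+\mathrm ic'}=x-\mathrm ix'.$$
Then $c,c'\in K\mathbb R^m_+$ and $|c_i+\mathrm ic_i'|=|p_i|$. Equation (9) becomes $K^\top(x-\mathrm ix')=1/v$, so
$$x^\top K_j=\operatorname{Re}(1/v_j)\ge0,\qquad x'^\top K_j=-\operatorname{Im}(1/v_j)\ge0.$$
Taking real parts in $\sum_ia_i=1$ gives $x^\top c+x'^\top c'=1$. By Cauchy–Schwarz,
$$|x_i|c_i+|x_i'|c_i'\le|x_i-\mathrm ix_i'|\,|c_i+\mathrm ic_i'|=|a_i|.$$
Apply Lemma 8 to $(x,c)$ with column $j$ and to $(x',c')$ with column $j'$, and add the results. For all $j,j'$ we obtain
$$\delta\le2|p_1|\left(\frac{\operatorname{Re}(1/v_j)}{K_{1j}}+\frac{|\operatorname{Im}(1/v_{j'})|}{K_{1j'}}\right).\tag{10}$$

If $\operatorname{osc}\operatorname{Im}\psi=\pi/2$, then some $v_j$ is purely imaginary and some $v_{j'}$ is real. The right side of (10) then vanishes, which is impossible. Hence $\psi\in G$.

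Taking $j'=j$ in (10) gives $K_{1j}|v_j|/|p_1|\le2\sqrt2/\delta$. For the reverse bound, (8) applied to $c$ and $c'$ gives $K_{ij}|p_1|\le\theta K_{1j}|p_i|$. Therefore
$$\frac1{|v_j|}\le\sum_i\frac{|a_i|K_{ij}}{|p_i|}\le\frac{\theta\kappa K_{1j}}{|p_1|}.$$
So each number $K_{1j}|v_j|/|p_1|$ lies in $[1/(\theta\kappa),\,2\sqrt2/\delta]$. Divide the $j$-th number by the $m$-th, and use $|v_j|=e^{\operatorname{Re}\psi_j}$ and $|v_m|=1$. ∎

### B.2 One complex marginal

We use the following classical facts about the degree of holomorphic maps ([12]; see [22, Ch. 5] for local multiplicities). Let $O\subset\mathbb C^d$ be bounded and open. Let $H:[0,1]\times\overline O\to\mathbb C^d$ be continuous, holomorphic on $O$ in its second argument, and nonzero on $[0,1]\times\partial O$. Then each $H(t,\cdot)$ has finitely many zeros, and the sum of their multiplicities does not depend on $t$. Each multiplicity is a positive integer, and it equals one exactly when the Jacobian at that zero is invertible.

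**Proposition 10.** *For each $b\in\Delta_m$, the potentials extend holomorphically in $a$ to $U_n(R)$. The extensions satisfy Theorem 1(i), and $|\langle T_\lambda,N\rangle|\le\|a\|_1\|N\|_\infty$ for every real matrix $N$.*

*Proof.* *Step 1. Reduction to $m-1$ equations.* Put $H_j(a,\psi)=e^{\psi_j}w_j-w_m$ for $j<m$. Then $H=0$ means that all $m$ numbers $e^{\psi_j}w_j$ are equal. Since
$$\sum_jb_je^{\psi_j}w_j=\sum_ia_i=1,$$
their common value must be one. So $H=0$ is equivalent to (9).

*Step 2. Counting zeros.* Let $a\in U_n(R)$, so that $\|a\|_1<\kappa$. The path $a^t=(1-t)e_1+ta$ satisfies $\|a^t\|_1\le\|a\|_1$ for $t\in[0,1]$. By Lemma 9 there is a constant $C$ such that, for every $t$, all zeros of $H(a^t,\cdot)$ in $\overline G$ lie in the bounded open set
$$O=\{\psi\in G:\|\operatorname{Re}\psi\|_\infty<C\}.$$
In particular, there are none on $\partial O$. At $t=0$,
$$H_j(e_1,\psi)=\frac{K_{1j}e^{\psi_j}-K_{1m}}{p_1(\psi)}.$$
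Since $|\operatorname{Im}\psi_j|<\pi/2$ on $G$, the only zero is $\psi_j=\log(K_{1m}/K_{1j})$. The Jacobian there is $(K_{1m}/p_1)I$, so the total multiplicity is one. It follows that $H(a,\cdot)$ has exactly one zero $\psi(a)$ in $G$, and that its Jacobian there is invertible.

*Step 3. Holomorphy.* The holomorphic implicit function theorem and uniqueness show that $a\mapsto\psi(a)$ is holomorphic on $U_n(R)$. The interval $J=[\min_j\operatorname{Im}\psi_j,\max_j\operatorname{Im}\psi_j]$ contains $0$ and has length less than $\pi/2$. Each $p_i$ is a nonzero nonnegative combination of the $e^{\psi_j}$, so its principal argument lies in $J$. Thus $\phi=-\operatorname{Log}p(\psi(a))$ is holomorphic and Theorem 1(i) holds. If $a\in\Delta_n$, the real potential of Section 2 is a zero of $H(a,\cdot)$ in $G$, so it equals $\psi(a)$.

*Step 4. The bound on the plan.* In the notation of Lemma 9,
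$$\langle T_\lambda,N\rangle=\sum_ia_i\,\frac{\sum_jN_{ij}K_{ij}b_jv_j}{c_i+\mathrm ic_i'}.$$
The $v_j$ lie in the first quadrant and $N$ is real. Hence the real and imaginary parts of the $i$-th numerator are at most $\|N\|_\infty c_i$ and $\|N\|_\infty c_i'$ in absolute value. Each quotient therefore has modulus at most $\|N\|_\infty$. ∎

### B.3 Two complex marginals

Lemma 11 below is a case of the classical cross theorem [20]. We give a direct proof, since its estimates are needed again later. We write $\|\cdot\|$ for the supremum norm on the real simplex, or on the product of the real simplices, and $\zeta^2$ for $\zeta\odot\zeta$.

**Great circles.** For orthonormal $\xi,\eta\in\mathbb R^n$ and $t\in\mathbb C$, let $\zeta(t)=\xi\cos t+\eta\sin t$. Then $\zeta(t)^2\in A_n$ and $\|\zeta(t)^2\|_1=|\cos t|^2+|\sin t|^2=\cosh(2\operatorname{Im}t)$. Thus
$$V(\zeta(t)^2)=2|\operatorname{Im}t|.\tag{11}$$

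Every $a\in A_n$ arises in this way. Indeed, if $\zeta^2=a$, then $\operatorname{Re}\zeta\perp\operatorname{Im}\zeta$ and $\|\operatorname{Re}\zeta\|_2^2-\|\operatorname{Im}\zeta\|_2^2=1$. Hence $\zeta=\zeta(\mathrm iV(a)/2)$ for suitable $\xi,\eta$.

If $P$ is a polynomial of degree at most $k$, then $e^{2\mathrm ikt}P(\zeta(t)^2)$ is a polynomial in $e^{2\mathrm it}$. The maximum principle on the unit disc gives the Bernstein–Walsh inequality
$$|P(a)|\le e^{kV(a)}\|P\|.\tag{12}$$

**Spherical harmonics.** The following facts are standard [11]. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. The spherical harmonics of degree $2k$ form a space of dimension $d_{n,k}=O((1+k)^{n-2})$. The orthogonal projection onto this space has kernel $d_{n,k}\,G_{2k}(\xi^\top\zeta)$. Here $G_{2k}$ is the Gegenbauer polynomial (Chebyshev if $n=2$), normalized by $G_{2k}(1)=1$. It satisfies $|G_{2k}|\le1$ on $[-1,1]$, and it is orthogonal to polynomials of lower degree under the law of $\xi^\top\zeta$ for $\zeta\sim\sigma$.

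For continuous $F$ on $\Delta_n$, define
$$(\mathsf P_kF)(\xi^2)=d_{n,k}\int F(\zeta^2)\,G_{2k}(\xi^\top\zeta)\,d\sigma(\zeta).$$
The right side is a spherical harmonic of degree $2k$ that is even in each coordinate of $\xi$. So $\mathsf P_kF$ is a polynomial of degree at most $k$ on $\Delta_n$, and $\|\mathsf P_kF\|\le d_{n,k}\|F\|$. The function $\zeta\mapsto F(\zeta^2)$ has no components of odd degree.

Suppose $F$ extends holomorphically to $U_n(r)$ with $|F|\le B$. We claim that
$$\|\mathsf P_kF\|\le\frac{2B}{1-e^{-r}}\,d_{n,k}\,e^{-kr}.\tag{13}$$
Fix $\xi$, and average $F(\zeta(t)^2)$ over unit vectors $\eta\perp\xi$. The average is even and $\pi$-periodic in $t$. By (11), it is holomorphic and bounded by $B$ on $|\operatorname{Im}t|<r/2$. It therefore equals $\sum_{j\ge0}c_j\cos2jt$ with $|c_j|\le2Be^{-jr}$. Since $\cos2jt$ is a polynomial of degree $2j$ in $\cos t=\xi^\top\zeta$, the terms with $j<k$ contribute nothing to $\mathsf P_kF$. Summing the bounds for $j\ge k$ proves (13).

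**Lemma 11.** *Let $F$ be continuous on $\Delta_n\times\Delta_m$. Suppose $F(\cdot,b)$ extends holomorphically to $U_n(r)$ for each $b\in\Delta_m$, and $F(a,\cdot)$ extends holomorphically to $U_m(r)$ for each $a\in\Delta_n$. Suppose all these extensions are bounded by $B$. Then $F$ extends holomorphically to $\Omega(r)$, with $|F|\le B$. Moreover, $F=\sum_{k,k'\ge0}F_{kk'}$, where $F_{kk'}$ is a polynomial of degree at most $k$ in $a$ and at most $k'$ in $b$, and*
$$\|F_{kk'}\|\le\frac{2B}{1-e^{-r}}\,d_{n,k}\,d_{m,k'}\,e^{-r\max(k,k')}.\tag{14}$$

*Proof.* Obtain $F_{kk'}$ by applying $\mathsf P_k$ in $a$ and $\mathsf P_{k'}$ in $b$. These operators commute. Use (13) in the variable with the larger index and the trivial bound in the other. This gives (14).

The series converges uniformly on $\Delta_n\times\Delta_m$. Its sum is $F$, because spherical harmonics are complete. By (12) in each variable,
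$$|F_{kk'}(a,b)|\le\frac{2B}{1-e^{-r}}\,d_{n,k}\,d_{m,k'}\,e^{-(r-V(a)-V(b))\max(k,k')}.$$
So the series converges locally uniformly on $\Omega(r)$. Its sum is holomorphic and satisfies $|F(a,b)|\le C(a,b)B$, where $C(a,b)$ does not depend on $F$.

Apply this to the power $F^s$, for a positive integer $s$. By the identity principle, its extension is the $s$-th power of the extension of $F$. Hence $|F(a,b)|\le C(a,b)^{1/s}B$. Let $s\to\infty$. ∎

*Proof of Theorem 1.* Let $\chi$ be the difference of any two of the functions $-\phi_1,\dots,-\phi_n,\psi_1,\dots,\psi_m$. It is continuous on $\Delta_n\times\Delta_m$ and does not depend on the normalization of the potentials. Proposition 10, applied to $M$ and to $M^\top$, extends $\chi$ in either variable with $|\operatorname{Im}\chi|<\pi/2$.

The map $z\mapsto\tanh(z/2)$ takes this strip biholomorphically onto the unit disc. By Lemma 11, $\tanh(\chi/2)$ extends to $\Omega(R)$ with modulus at most one. The modulus is less than one on the real simplices, so by the maximum principle it is less than one everywhere. Inverting the map extends $\chi$ to $\Omega(R)$ with $|\operatorname{Im}\chi|<\pi/2$.

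Since $\psi_m=0$, each $\phi_i$ and each $\psi_j$ is such a difference. By the identity principle, the linear relations among the differences and the equations (1) persist on $\Omega(R)$. This proves (i). The formulas of Section 2 then extend $T_\lambda$, $S_\lambda$ and $\mathrm{OT}_\lambda$.

For (ii), take $V(a)+V(b)<r\le R$. By Proposition 10, Lemma 11 applies to $\langle T_\lambda,N\rangle$ with $B=\|N\|_\infty\cosh r$. Let $r$ decrease to $V(a)+V(b)$. ∎

## C Proofs of Optimality and of the Corollaries

Rows and columns are labeled as in Example 1.

*Proof of Theorem 2.* If $r+s\le R$, then $U_n(r)\times U_m(s)\subset\Omega(R)$ and Theorem 1 applies.

Suppose $r+s>R$ and $S_\lambda$ extends to $U_n(r)\times U_m(s)$. Choose $0<r'<r$ and $0<s'<s$ with $r'+s'=R$. The pairs $(X,Y)\in\mathbb C^2$ that (3) maps into $U_n(r)\times U_m(s)$ form a convex open set. It contains $[-1,1]^2$ and the point $z_0=(\cosh r',\cosh s')$.

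On this set $u=4(S_\lambda-L)/\omega$ is holomorphic, and $u^2=Q$ by (4) and the identity principle. By (5), $u(z_0)=0$, so $\nabla Q(z_0)=2u(z_0)\nabla u(z_0)=0$. But $\nabla Q=2(X-\kappa Y,\,Y-\kappa X)$ vanishes only at the origin, since $\kappa>1$. This is a contradiction.

For $\mathrm{OT}_\lambda$, differentiate $\sum_{i,j}a_ib_jK_{ij}e^{\phi_i+\psi_j}=1$ along a pair $(h,h')$ of zero-sum vectors. Using (1), we get $a^\top\dot\phi+b^\top\dot\psi=0$. Hence $\lambda\,D\mathrm{OT}_\lambda[h,h']=h^\top\phi+h'^\top\psi$, and so
$$\phi_i+\psi_j=\lambda\big(\mathrm{OT}_\lambda+D\mathrm{OT}_\lambda[e_i-a,\,e_j-b]\big).$$
By (2), any holomorphic extension of $\mathrm{OT}_\lambda$ yields one of $S_\lambda$ on the same set. ∎

*Proof of Corollary 3.* Let $0<r<R$. The closure of $\Omega(r)$ is a compact subset of $\Omega(R)$, so Lemma 11 applies to $F$ with some finite $B$. Truncating the series and using (14) gives $\limsup_k\operatorname{err}_k(F)^{1/k}\le e^{-r}$. Letting $r\to R$ gives the upper bound $\tau$.

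Suppose the limit superior were smaller than $\tau$. Then for some $r>R$ there would be polynomials $P_k$, of degree at most $k$ in each marginal, with $\|F-P_k\|\le Ce^{-kr}$. By (12),
$$|(P_{k+1}-P_k)(a,b)|\le2Ce^{-kr}e^{(k+1)(V(a)+V(b))}.$$
So $P_k$ would converge locally uniformly on $U_n(r/2)\times U_m(r/2)$, contradicting Theorem 2. ∎

*Proof of Corollary 4.* Let $h\ne0$. For $z\in\mathbb C$ we have $\|a+zh\|_1\le1+|z|\|h\|_1$. If $h$ vanishes outside the support of $a$, Cauchy–Schwarz also gives
$$\|a+zh\|_1^2\le\sum_{i:a_i>0}\frac{|a_i+zh_i|^2}{a_i}=1+|z|^2\sum_{i:a_i>0}\frac{h_i^2}{a_i}.$$
Now $\kappa=1+2/(\theta-1)$ and $\kappa^2=1+1/\sinh^2(\lambda\omega/2)$. Hence $a+zh\in U_n(R)$ whenever $|z|<1/|h|_a$.

Let $\chi(z)=\sum_k\chi_kz^k$ be a difference of two coordinates of $\phi$, or of $\psi$, at $(a+zh,b)$. The extensions commute with complex conjugation by the identity principle, so the $\chi_k$ are real. For $s<1/|h|_a$ and $k\ge1$, Theorem 1(i) gives
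$$|\chi_k|s^k=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}\chi(se^{\mathrm it})\sin kt\,dt\Big|\le\frac1\pi\cdot\frac\pi2\cdot4=2.$$
This proves the first bound in (6).

For each $i$, the vector $(M_{ij}-M_{1j})_j$ has oscillation at most $\omega$. So we can write $M_{ij}=M_{1j}+c_i+N_{ij}$ with $\|N\|_\infty\le\omega/2$. The extended plan has marginals $a$ and $b$, so $S_\lambda-\langle T_\lambda,N\rangle$ is affine. Theorem 1(ii) and Cauchy's estimate give the second bound. Transposing $M$ gives the bounds in the second marginal.

For (i), take $a=b=e_2$ and $h=e_1-e_2$, so that $|h|_a=\theta-1$. At $(a+zh,b)$, equation (1) gives
$$\psi_2-\psi_1=\log(K_{21}/K_{22})+\log\big(1+(\theta-1)z\big).$$
Its $k$-th derivative at zero has modulus $(k-1)!\,(\theta-1)^k$.

For (ii), take $X=Y=0$ in (3) and $h=(e_2-e_1)/2$, so that $|h|_a=\sinh(\lambda\omega/2)$. By (4), $S_\lambda(a+zh,b)$ is an affine function of $z$ plus $\frac\omega4\sqrt{z^2+\sinh^2R}$. Its Taylor series has radius $\sinh R=1/|h|_a$. ∎

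*Proof of Corollary 5.* Let $\mathsf c$ be the cost and $\Omega$ the set of pairs in the statement. For each $k$, partition the space into finitely many Borel cells of diameter at most $1/k$, and choose a point in each cell. Let $J_k$ move the mass of each cell to its chosen point. This map is linear, preserves total mass and does not increase total variation.

The cost matrix on the chosen points has parameter $\omega_k\le\omega$. By Theorem 1, $F_k(\mu,\nu)=S_\lambda(J_k\mu,J_k\nu)$ is holomorphic on $\Omega$ and bounded by $\kappa\|\mathsf c\|_\infty$. If $\omega_k=0$, this follows directly from $T_\lambda=ab^\top$.

Let $\mu,\nu$ be probability measures. Extend the potentials of $(J_k\mu,J_k\nu)$ to the whole space through (1). They are uniformly bounded and share the modulus of continuity of $\lambda\mathsf c$. By Arzelà–Ascoli, every subsequence has a uniformly convergent subsequence. Since $J_k\mu\to\mu$ and $J_k\nu\to\nu$ weakly, its limit solves the integral form of (1) for $(\mu,\nu)$, and hence represents the optimal plan. Thus $F_k(\mu,\nu)\to S_\lambda(\mu,\nu)$.

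Now take finitely many points of $\Omega$. By the Jordan decomposition, all their components are complex affine combinations of finitely many probability measures $\mu_1,\dots,\mu_d$. The coefficient pairs in $A_d\times A_d$ that correspond to points of $\Omega$ form an open set, star-shaped about each point of $\Delta_d\times\Delta_d$. On this set the $F_k$ are uniformly bounded, and they converge on $\Delta_d\times\Delta_d$. By Montel's theorem and the identity principle, they converge locally uniformly.

So $F_k$ converges pointwise on $\Omega$ to a bounded function that is holomorphic on every complex line. Such a function is holomorphic [15, §8]. ∎

## D Proofs for Learning with Sinkhorn Losses

We factor the loss through a Hilbert space, in the form introduced in [23], and then apply the least squares argument of [5].

**Lemma 12.** *Let $1<\beta_1<1/\tau$. Let $(Y_{k,s})_s$ be a real orthonormal basis of the range of $\mathsf P_k$, for the law of $\zeta^2$ with $\zeta\sim\sigma$. Put $\Psi(y)=(\beta_1^{-k}Y_{k,s}(y))_{k,s}$. Then $\Psi:\Delta_n\to\ell^2$ is continuous, and there are continuous maps $\Phi:\Delta_n\to\ell^2$ and $u:\Delta_n\to\mathbb R$ with*
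$$\mathcal S(y,y')=\langle\Phi(y),\Psi(y')\rangle+u(y').$$

*Proof.* The projection kernel equals $d_{n,k}$ on the diagonal, so $\sum_sY_{k,s}^2\le d_{n,k}$. Hence the series defining $\Psi$ converges uniformly in $\ell^2$.

Let $F$ be $S_\lambda$ or $\mathrm{OT}_\lambda$, and put $\Phi(y)=\big(\beta_1^k\langle F(y,\cdot),Y_{k,s}\rangle_{L^2}\big)_{k,s}$. Choose $\log\beta_1<r<R$. By Theorem 1 and (13), the $k$-th block of $\Phi(y)$ has norm at most $Cd_{n,k}(\beta_1e^{-r})^k$, uniformly in $y$. So $\Phi$ is continuous, and
$$\langle\Phi(y),\Psi(y')\rangle=\sum_k\big(\mathsf P_kF(y,\cdot)\big)(y')=F(y,y').$$
For $S_\lambda$, take $u=0$. For $\widetilde S_\lambda$, take $F=\mathrm{OT}_\lambda$ and choose the basis function of degree zero to be $1$. Add $\operatorname{ent}(y)/\lambda$ to the corresponding coordinate of $\Phi(y)$, and set $u(y')=(\operatorname{ent}(y')-1)/\lambda$. The claim follows from (2). ∎

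*Proof of Theorem 6.* We use [5, Thm. 4]. It gives almost sure consistency with $\gamma=\ell^{-1/4}$ when $\mathcal X$ and $\mathcal Y$ are compact, the kernel is continuous and universal, and
$$\mathcal S(y,y')=\langle\Lambda(y),Z\Lambda(y')\rangle$$
for a continuous map $\Lambda$ into a separable Hilbert space and a bounded operator $Z$. By Lemma 12, this holds with $\Lambda=(\Phi,\Psi,1,u)$ and $Z(z_1,z_2,z_3,z_4)=(z_2,0,z_4,0)$. ∎

*Proof of Theorem 7.* *Step 1. Reduction to regression.* Use Lemma 12 with $\beta<\beta_1<1/\tau$. Put $g^*(x)=\mathbb E[\Psi(y)\mid x]$ and $\hat g(x)=\sum_i\alpha_i(x)\Psi(y_i)$. The prediction $\hat f_\ell(x)$ minimizes $\langle\Phi(\cdot),\hat g(x)\rangle$ over $\mathcal Y$. The conditional risk is $\langle\Phi(\cdot),g^*(x)\rangle$ plus a term that does not depend on the prediction. Therefore
$$\mathcal E(\hat f_\ell)-\mathcal E^*\le2\max_y\|\Phi(y)\|\;\|\hat g-g^*\|_{L^2(\rho_{\mathcal X};\ell^2)}.\tag{15}$$

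*Step 2. Regularity of $g^*$.* There are at most $d_{n,k}$ functions $Y_{k,s}$, and each is bounded by $\sqrt{d_{n,k}}$. By (7), the squared $\mathcal F$-norms of the coordinates of $g^*$ sum to at most
$$B^2\sum_kd_{n,k}^2(\beta/\beta_1)^{2k}<\infty.$$
Hence $g^*(x)=W\mathsf k_x$ almost surely, where $\mathsf k_x=\mathsf k(x,\cdot)$ and $W:\mathcal F\to\ell^2$ is Hilbert–Schmidt.

*Step 3. The regression error.* Let $\Sigma=\mathbb E[\mathsf k_x\otimes\mathsf k_x]$, let $\hat\Sigma$ be its empirical version, and put
$$\Xi=\frac1\ell\sum_i\big(\Psi(y_i)-g^*(x_i)\big)\otimes\mathsf k_{x_i}.$$
The ridge regression formula gives $\hat g(x)-g^*(x)=(\Xi-\gamma W)(\hat\Sigma+\gamma)^{-1}\mathsf k_x$. Since $\Sigma\preceq\hat\Sigma+\|\Sigma-\hat\Sigma\|_{\rm HS}\,I$,
$$\|\hat g-g^*\|_{L^2}\le\big(\|\Xi\|_{\rm HS}+\gamma\|W\|_{\rm HS}\big)\Big(\frac1\gamma+\frac{\|\Sigma-\hat\Sigma\|_{\rm HS}}{\gamma^2}\Big)^{1/2}.$$

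Hoeffding's inequality in Hilbert spaces [17] states that an average of $\ell$ independent centered vectors of norm at most $C$ has norm at most $C\sqrt{2t/\ell}$, with probability at least $1-2e^{-t}$. Apply it to $\Xi$ and to $\hat\Sigma-\Sigma$. With $\gamma=\ell^{-1/2}$ we obtain
$$\|\hat g-g^*\|_{L^2}\le C'(1+\sqrt t)^{3/2}\,\ell^{-1/4}$$
with probability at least $1-4e^{-t}$. Together with (15) and $t\ge1$, this proves the theorem. ∎
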